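\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fS}{\mathfrak S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Reg}{Reg}

\title{Instance-Optimal Dynamic Regret\\ for Online Linear and Kernel Regression}
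\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal dynamic regret of online least squares, up to logarithmic factors and an additive polylogarithmic term, for \emph{every individual sequence of features} in a Hilbert space. The comparator's drift may be measured by its path length, its squared variation, or any other $\ell_p$ norm of its increments. The answer is an explicit packing of time intervals, each valued through the spectrum of its Gram matrix. One deterministic forecaster attains it without knowing the future features, the exponent $p$, or the amount of drift. Its running time is that of kernel ridge regression up to logarithmic factors. The matching lower bound holds even for forecasters that see all features in advance. In dimension $d$ we recover the worst-case drift term $d^{1/3}T^{1/3}P^{2/3}$ for path length $P$, and sharpen it to $(P\tr G^{1/2})^{2/3}$, where $G$ is the Gram matrix. For independent inputs and kernel eigenvalues of order $i^{-\alpha}$, the optimal rate is $T^{1/(\beta+1)}P^{\beta/(\beta+1)}$ with $\beta=\min\{\alpha,2\}$. The characterization extends to logistic regression over the unit ball.
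\end{abstract}

\section{Introduction}

We consider online least squares in a real separable Hilbert space $\cH$. In round $t=1,\dots,T$ a forecaster sees a feature $x_t\in\cH$, predicts $\widehat y_t$, and then sees a label $y_t$. It competes with a moving linear predictor $u=(u_1,\dots,u_T)$ through the dynamic regret
\begin{equation}
\tag{Reg}\label{eq:regret}
\Reg_T(u)=\sum_{t=1}^T(\widehat y_t-y_t)^2-\sum_{t=1}^T\bigl(\ip{x_t}{u_t}-y_t\bigr)^2 .
\end{equation}
This is a basic model of adaptive filtering and of prediction under concept drift \cite{HW01,MVC15,JC24}. Kernel regression is the case in which $x_t$ is the feature map of an input.

For a fixed comparator, the role of the features is well understood. Ridge-type forecasters have regret governed by the effective dimension of the observed Gram matrix \cite{Vovk01,AW01,GKV04,JGR19}. For a moving comparator, the known optimal rates are worst cases over all features. With path length $P$, they are $\sqrt{T(1+P)}$ in arbitrary dimension \cite{Zin03,ZLZ18} and, up to logarithms, $d+d^{1/3}T^{1/3}P^{2/3}$ in low dimension $d$ \cite{Li26}. The first rate makes no use of spectral decay, and the second is vacuous for infinite-dimensional kernels. So we ask: \textit{which property of the feature sequence determines the price of drift?}

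The spectrum of the full Gram matrix cannot be the answer, since reordering the features can change the optimal regret by a power of $T$. A good forecaster must forget at different speeds in different directions and at different times, and the right speeds appear to depend on features it has not yet seen. \textit{Can an online forecaster match one that is given the whole feature sequence beforehand?}

There is also a computational obstacle. A path-length budget permits both slow drift and a few large jumps, and a direct Bayesian treatment mixes over exponentially many jump patterns. \textit{Can the optimal regret be reached at about the cost of one ridge regression?}

To our knowledge these questions were open. We answer all three, up to logarithmic factors.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A regret bound for each feature sequence.}
We define a complexity $\fC_p(B,P)$ from the Gram matrices of time intervals. A single forecaster has regret $O((1+\fC_p(B,P))\log^2T)$ against all comparators of norm at most $B\le T$ and $\ell_p$ variation at most $P$, simultaneously for all $p$, $B$ and $P$. It takes only $T$ as input and uses $T^3\operatorname{polylog}T$ operations in total.

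\item \textbf{Instance optimality.}
For every feature sequence, every forecaster has worst-case regret at least $\fC_1(B,P)/9$ under a path-length budget, even if it knows the features, $B$ and $P$. For other $p$ the lower bound loses one logarithm. Advance knowledge of the features is therefore worth only logarithmic factors.

\item \textbf{Spectral rates.}
Under a path-length budget, the drift part of the complexity is at most $(P\tr G^{1/2})^{2/3}$. This never exceeds the worst-case term $d^{1/3}T^{1/3}P^{2/3}$ and does not involve the dimension. For independent unit-norm features we evaluate the complexity for every covariance. For kernels this reveals a phase transition at eigenvalue decay $i^{-2}$.

\item \textbf{Curved losses.}
The upper bound extends to Lipschitz losses that are strongly convex in the prediction. For the logistic loss the lower bound extends as well.
\end{enumerate}

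\subsection{Related Work}

Tracking bounds for linear prediction go back to Herbster and Warmuth \cite{HW01}. Baby and Wang obtained the rate $T^{1/3}P^{2/3}$, first for scalar forecasting \cite{BW19} and then for exp-concave losses \cite{BW21}. The dimension factor was later reduced to $d$ \cite{ZZS25} and to $d^{2/3}$ \cite{Wang26}. Wang, Zhao and Zhou \cite{WZZ26} gave an efficient proper method, and showed that optimal interval regret does not by itself imply optimal dynamic regret. The closest result to ours is that of Li et al.\ \cite{Li26}, who proved that the worst-case factor is $d^{1/3}$. These papers cover general exp-concave losses, which we do not. In regression, their rates depend on the features through the dimension and a norm bound. The difficulty of obtaining problem-dependent bounds for curved losses is noted in \cite{ZZS25}.

Other approaches include discounting \cite{JC24}, strongly adaptive kernel methods \cite{BHW21}, and Kalman-type updates under a squared-variation budget \cite{MVC15}. A squared-variation budget describes an ellipsoid of paths, so it fits the reduction of dynamic regret to static kernel regret \cite{JROC25}. A path-length budget does not describe an ellipsoid. For static regret, the benchmark in which the features are known in advance was studied in \cite{BKMTW15}.

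Our proofs use several known ideas. The factorization of the ridge objective into one-step prediction errors appears in \cite{ZK13}. The response of those errors to a parameter jump is the failure signature of Willsky and Jones \cite{WJ76}. Sums of learners over scales or dictionary elements are used in \cite{GG15,Cut19,ZCP23,LGW25}. Our parameter-free subroutine follows the potential method of \cite{MO14}, with the hyperbolic cosine of \cite{Pin94}. Partitions that equalize a local cost go back to \cite{BS67}. The lower bound uses the offset Rademacher argument of \cite{RS14} with piecewise linear test paths, a standard device under squared variation (see, e.g., \cite{SMW26}). What is new is the online partition driven by the features, its use in a ridge forecaster with learned centers, and the resulting characterization.

\section{Preliminaries}

Let $T\ge2$ and $[T]=\{1,\dots,T\}$. An interval is a nonempty set of consecutive rounds. We write $\log_+s=\max\{\log s,0\}$, and $\clip$ for the projection of $\R$ onto $[-1,1]$. A power of two may have a negative exponent. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. For an interval $I$, its Gram operator is $G_I=\sum_{t\in I}x_t\otimes x_t$, and $G=G_{[T]}$. The matrix $K_I\in\R^{T\times T}$ has entries $\ip{x_s}{x_t}\mathbf 1\{s,t\in I\}$. It has the same nonzero eigenvalues as $G_I$.

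For a positive semidefinite trace-class operator $M$ and $m>0$, the effective dimension is
\[
\df(M,m):=\tr\bigl(M(M+m)^{-1}\bigr).
\]
If $M\ne0$, this is continuous and strictly decreasing in $m$. The \emph{critical dimension} $\rho(M)$ is the unique positive solution of
\begin{equation}\label{eq:rho}
\df(M,\rho(M))=\rho(M),
\end{equation}
and $\rho(0):=0$. Up to logarithms, $\rho(r^2G_I)$ is the familiar static regret on $I$ against a ball of radius $r$.

\subsection{Problem Setup}

\begin{assumption}[Bounded data]\label{ass:data}
For every $t$, $\norm{x_t}\le1$ and $|y_t|\le1$.
\end{assumption}

No statistical model is assumed. For $p\in[1,\infty]$, $B>0$ and $P\ge0$, the comparator class is
\[
\cU_p(B,P):=\Bigl\{u\in\cH^T:\ \max_t\norm{u_t}\le B,\quad
\bigl\|(\norm{u_t-u_{t-1}})_{t=2}^T\bigr\|_p\le P\Bigr\}.
\]
The cases $p=1,2,\infty$ constrain the path length, the squared variation and the largest step.

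A \emph{packing} is a family of disjoint intervals $I_i\subseteq[T]$ with radii $r_i\ge0$. Its speed vector $s\in\R^T$ equals $r_i/|I_i|$ on $I_i$ and zero elsewhere. The packing is \emph{feasible} if $\max_ir_i\le B$ and $\norm{s}_p\le P$. For $p=1$ the second condition reads $\sum_ir_i\le P$. Define
\begin{equation}\label{eq:complexity}
\fD_p(B,P):=\sup_{\text{feasible packings}}\ \sum_i\rho(r_i^2G_{I_i}),
\qquad
\fC_p(B,P):=\rho(B^2G)+\fD_p(B,P).
\end{equation}
Both quantities depend only on the ordered sequence $x_1,\dots,x_T$.

We first describe a base forecaster with parameters $(p,B,P,V)$, where $p<\infty$, $P>0$, and $V$ is a guess of the complexity. Put
\begin{equation}\label{eq:scales}
J:=\lceil4\log_2T\rceil+1,\qquad r_j:=2^{-j}B,\qquad
\chi_j(n):=n\Bigl(\frac{r_j}{nP}\Bigr)^p\qquad(0\le j\le J).
\end{equation}
Thus $\chi_j(n)$ is the share of the budget used by an interval of length $n$ and radius $r_j$. Let $\kappa_j(n)$ be the least power of two that is at least $V\chi_j(n)$. At each level $j$ the forecaster maintains three successively finer partitions of the rounds.

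\paragraph{Blocks.}
In round $1$ each level opens the block $\{1\}$. In round $t\ge2$, level $J$ closes $\{t-1\}$ and opens $\{t\}$. Levels $j=J-1,\dots,0$ are then processed in this order. Let $I$ be the open block of level $j$, and let $I^+:=I\cup\{t\}$. We close $I$ and open $\{t\}$ if
\begin{enumerate}[label=(\alph*),nosep]
\item $\rho(r_j^2G_{I^+})>\kappa_j(|I^+|)$, or
\item $I$ contains four closed blocks of level $j+1$.
\end{enumerate}
Otherwise we replace $I$ by $I^+$.

\paragraph{Cells.}
The cells of level $0$ are its blocks. For $j\ge1$, the cells of level $j$ are the nonempty intersections of a block of level $j-1$ with a block of level $j$.

\paragraph{Runs.}
Let $\tau:=2^{-J}/T$. For $t$ in a cell $Q$ of level $j$, round $\max\{\rho(r_j^2G_{Q\cap[t]}),\tau\}$ up to a power of two. A run $R$ is a maximal subinterval of $Q$ on which this value is constant. We call the value $m_R$ and set $r_R:=r_j$. Runs of different levels are regarded as distinct, even when they coincide as sets.

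\medskip
The runs containing $t$ are determined by $x_1,\dots,x_t$. Algorithm~\ref{alg:base} gives each run its own coefficient vector. It uses $F(\theta):=\cosh\norm\theta$ and the Huber function
\[
\psi(e):=\begin{cases}e^2,&|e|\le2,\\4|e|-4,&|e|>2.\end{cases}
\]

\begin{algorithm}[h]
\caption{Multiscale ridge with learned centers}\label{alg:base}
\begin{algorithmic}[1]
\Require horizon $T$ and parameters $(p,B,P,V)$
\For{$t=1,\dots,T$}
\State Receive $x_t$ and update the partitions. A new run $R$ starts with $\theta^R=0$ and $\omega^R=1$.
\State For $s\le t$, set $\Gamma_{st}=\Gamma_{ts}\gets\mathbf 1\{s=t\}+\ip{x_s}{x_t}\sum_{R\ni s,t}r_R^2/m_R$.
\State Extend by one row the factorization $U\Gamma U^{\mathsf T}=\operatorname{diag}(\sigma_1,\dots,\sigma_t)$, with $U$ unit lower triangular.
\State For every run $R$ started so far, set $h_t^R\gets\sum_{s\in R,\,s\le t}U_{ts}x_s$ and $w_t^R\gets r_R\,\omega^R\,\nabla F(\theta^R)$.
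\State Set $z_t\gets-\sum_{s<t}U_{ts}y_s+\sum_R\ip{h_t^R}{w_t^R}$. Predict $\clip(z_t)$ and receive $y_t$.
\State For every such run, set
\[
g_t^R\gets\frac{r_R\,\psi'(z_t-y_t)}{8\,m_R\,\sigma_t}\,h_t^R,\qquad
\theta^R\gets\theta^R-g_t^R,\qquad
\omega^R\gets\frac{\omega^R}{1+2\norm{g_t^R}^2}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

The number $z_t$ is the prediction of a ridge regression that shrinks the coefficient of run $R$ toward the center $w_t^R$. The last line learns these centers.

The full forecaster, which we call \emph{Multiscale Ridge}, runs one copy of Algorithm~\ref{alg:base} for each point of a grid. With $k=\lceil\log_2T\rceil$, the grid has $1/p\in\{1/k,2/k,\dots,1\}$ and all powers of two
\[
B\in[T^{-1},2T],\qquad P\in[T^{-2},8T^2],\qquad V\in[1,8T].
\]
It predicts the average of the copies' predictions, with weights proportional to $\exp(-L/8)$, where $L$ is the copy's cumulative squared loss.

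\section{Main Results}

Our first result bounds the regret by the complexity of the features that actually occur.

\begin{theorem}[Regret on each feature sequence]\label{thm:upper}
Under Assumption~\ref{ass:data}, Multiscale Ridge satisfies
\begin{equation}\label{eq:upper}
\Reg_T(u)\lesssim\log^2T\,\Bigl\{1+
\underbrace{\rho(B^2G)}_{\text{static learning}}+
\underbrace{\fD_p(B,P)}_{\text{drift}}\Bigr\}
\end{equation}
for all $p\in[1,\infty]$, $B\in(0,T]$, $P\ge0$ and $u\in\cU_p(B,P)$. It accesses the features only through inner products, and uses $T^3\operatorname{polylog}T$ operations on real numbers in total.
\end{theorem}

The forecaster is deterministic, so the data may be chosen adaptively.

Two mechanisms produce the bound. The first is that a block closed by rule (a) is itself evidence that the features are hard. Too many such blocks would form a feasible packing of value larger than $\fD_p$. The second is the learning of centers. Ordinary ridge regression pays $m_R\norm c^2/r_R^2$ for a coefficient $c$ on run $R$, which is too much when the comparator makes a large jump. With learned centers the charge is $m_R\norm c/r_R$ up to a logarithm, and these linear charges can be summed against the variation budget.

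To state optimality, fix $x_1,\dots,x_T$ and define
\begin{equation}\label{eq:minimax}
\fR_p(B,P):=\inf_{\mathcal A}\ \sup_{y\in[-1,1]^T}\ \sup_{u\in\cU_p(B,P)}\E\,\Reg_T(u).
\end{equation}
The infimum is over all possibly randomized forecasters that know $p$, $B$, $P$ and the entire feature sequence, and that see the labels one at a time.

\begin{theorem}[Instance optimality]\label{thm:lower}
For every feature sequence, every $B>0$ and every $P\ge0$,
\[
\fR_1(B,P)\ge\frac{\fC_1(B,P)}9,
\qquad
\fR_p(B,P)\ge\frac{\fC_p(B,P)}{21\log_2(2T)}\quad(1<p\le\infty).
\]
Hence, under the conditions of Theorem~\ref{thm:upper}, Multiscale Ridge satisfies
\[
\sup_{u\in\cU_p(B,P)}\Reg_T(u)\lesssim\bigl(1+\fR_p(B,P)\bigr)\log^3T,
\]
with $\log^2T$ in place of $\log^3T$ when $p=1$.
\end{theorem}

Some logarithmic gap between $\fC_p$ and $\fR_p$ is unavoidable. For $x_t\equiv1$, $B=1$ and $P=0$ we have $\fC_p\le1$, while the minimax regret has order $\log T$ \cite{Vovk01}. We do not claim that our powers of $\log T$ are optimal.

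We next relate the complexity to a single spectrum. Put $\bar P:=T^{1-1/p}P$, which bounds the path length of every comparator in $\cU_p(B,P)$.

\begin{theorem}[Spectral form]\label{thm:spectral}
Let $p\in[1,\infty]$, $B>0$ and $P\ge0$.
\begin{enumerate}[label=(\roman*)]
\item For every feature sequence,
\[
\fD_p(B,P)\le\min\Bigl\{\bigl(\bar P\tr G^{1/2}\bigr)^{2/3},\ \bigl(B\bar P\tr G\bigr)^{1/2}\Bigr\}.
\]
\item Suppose that $B\le1$ and that the $x_t$ are i.i.d.\ with $\norm{x_t}=1$. Put $H:=\E[x_1\otimes x_1]$, $b_N:=\min\{B,\bar P/N\}$, and
\[
\fS:=\rho(B^2TH)+\max_{N\in[T]}N\rho\bigl(b_N^2TH/N\bigr).
\]
Then $\fS\lesssim\E\,\fC_p(B,P)\lesssim\fS\log T$.
\end{enumerate}
\end{theorem}

Under Assumption~\ref{ass:data} we have $\tr G\le T$. In dimension $d$ we also have $\tr G^{1/2}\le\sqrt{dT}$ and $\rho(B^2G)\le d$. Part (i) therefore contains both worst-case rates from the introduction, up to logarithms. It improves the factor $d^{1/3}$ whenever the spectrum is far from flat. If $\tr G^{1/2}\lesssim\sqrt T$, the drift term is at most the one-dimensional rate $T^{1/3}\bar P^{2/3}$, whatever the dimension.

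\section{Curved Losses}\label{sec:curved}

We now replace the squared loss. In round $t$ the forecaster sees $x_t$, predicts $q_t\in[-1,1]$, and then receives a loss function $\ell_t$.

\begin{assumption}[Curvature in the prediction]\label{ass:curved}
Each $\ell_t:[-1,1]\to\R$ is differentiable and $\mu$-strongly convex, with $\mu>0$ and $|\ell_t'|\le L$.
\end{assumption}

\begin{theorem}[Curved losses and logistic regression]\label{thm:curved}
Suppose that $\norm{x_t}\le1$ and that Assumption~\ref{ass:curved} holds. There is a forecaster, with inputs $T,\mu,L$ and the running time of Theorem~\ref{thm:upper}, such that
\[
\sum_{t=1}^T\bigl(\ell_t(q_t)-\ell_t(\ip{x_t}{u_t})\bigr)
\lesssim\mu\Bigl(1+\frac L\mu\Bigr)^2\bigl(1+\fC_p(B,P)\bigr)\log^2T
\]
for all $p\in[1,\infty]$, $B\in(0,1]$, $P\ge0$ and $u\in\cU_p(B,P)$. For the logistic loss $\ell_t(q)=\log(1+e^{-y_tq})$ with $y_t\in\{-1,1\}$, the lower bounds of Theorem~\ref{thm:lower} hold after division by $4$.
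\end{theorem}

The logistic loss satisfies Assumption~\ref{ass:curved} with $L=1$ and $\mu=1/6$. So $\fC_p$ also characterizes dynamic regret in logistic regression over the unit ball.

\section{Examples}

\paragraph{The order of the features matters.}
Let $p=B=P=1$, $d=k^3$ and $T=k^9$ for an integer $k\ge2$. Use each of $d$ orthonormal vectors exactly $T/d$ times.

Suppose first that the vectors appear cyclically. Take $k$ intervals of length $k^8$ and radius $1/k$. On each of them $r^2G_I$ is $d$ times the identity of $\R^d$, so its critical dimension is at least $d/2$. Together with Theorem~\ref{thm:spectral}(i), this gives $\fC_1\asymp T^{4/9}$.

Suppose instead that equal vectors appear consecutively. An interval with $n\ge2$ distinct vectors has rank $n$ and contains $n-1$ changes of vector, so such intervals contribute at most $2d$ in total. By Lemma~\ref{lem:rho}(iv) and H\"older's inequality, the other intervals contribute at most $\sum_i(r_i^2|I_i|)^{1/3}\le T^{1/3}$. Hence $\fC_1\le4T^{1/3}$. The two sequences have the same $G$, but their optimal regrets differ polynomially.

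\paragraph{Kernels with polynomial eigenvalue decay.}
In Theorem~\ref{thm:spectral}(ii), let the eigenvalues of $H$ have order $i^{-\alpha}$ with $\alpha>1$, and let $B=1$ and $1\le\bar P\le T$. Constants may now depend on $H$. We have $\df(sH,m)\asymp\min\{s/m,(s/m)^{1/\alpha}\}$, and so $\rho(sH)\asymp\min\{s^{1/2},s^{1/(\alpha+1)}\}$. It follows that
\[
N\rho(b_N^2TH/N)\asymp
\begin{cases}
T^{1/(\alpha+1)}N^{\alpha/(\alpha+1)},&N\le\bar P,\\
(T\bar P^2)^{1/(\alpha+1)}N^{(\alpha-2)/(\alpha+1)},&\bar P\le N\le(T\bar P^2)^{1/3},\\
\bar P\sqrt{T/N},&N\ge(T\bar P^2)^{1/3}.
\end{cases}
\]
Maximizing over $N$ gives the optimal expected regret, up to logarithms:
\[
\fS\asymp T^{1/(\beta+1)}\bar P^{\beta/(\beta+1)},\qquad\beta=\min\{\alpha,2\}.
\]
For $\alpha<2$ the hardest comparator makes about $\bar P$ jumps of constant size. For $\alpha>2$ it makes many small moves in the leading eigendirection. A Mat\'ern-$\nu$ kernel with uniform inputs on $[0,1]^q$ has $\alpha=1+2\nu/q$, so the transition occurs at $\nu=q/2$.

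\section{Conclusion}

On every feature sequence, the dynamic regret of online regression is characterized up to logarithms by a packing of static problems under the variation budget. One ridge-type forecaster attains this value online, for all $\ell_p$ budgets at once.

The exact logarithmic factors remain open. Our forecaster is also improper, and its time per round grows with $t$ even in fixed dimension. It would be useful to remove these two limitations, and to prove a similar bound for general exp-concave losses in terms of the observed gradients.

\begin{thebibliography}{99}
\small
\bibitem{AW01} K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 2001.
\bibitem{BHW21} D. Baby, H. Hasson and Y. Wang. Dynamic regret for strongly adaptive methods and optimality of online KRR. Preprint, 2021.
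\bibitem{BW19} D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. \emph{NeurIPS}, 2019.
\bibitem{BW21} D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021.
\bibitem{BKMTW15} P. Bartlett, W. Koolen, A. Malek, E. Takimoto and M. Warmuth. Minimax fixed-design linear regression. \emph{COLT}, 2015.
\bibitem{BS67} M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 1967.
\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CBL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{Cut19} A. Cutkosky. Combining online learning guarantees. \emph{COLT}, 2019.
\bibitem{GG15} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
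\bibitem{GKV04} A. Gammerman, Y. Kalnishkan and V. Vovk. On-line prediction with kernels and the complexity approximation principle. \emph{UAI}, 2004.
\bibitem{HW01} M. Herbster and M. Warmuth. Tracking the best linear predictor. \emph{JMLR}, 2001.
\bibitem{JC24} A. Jacobsen and A. Cutkosky. Online linear regression in dynamic environments via discounting. \emph{ICML}, 2024.
\bibitem{JROC25} A. Jacobsen, A. Rudi, F. Orabona and N. Cesa-Bianchi. Dynamic regret reduces to kernelized static regret. Preprint, 2025.
\bibitem{JGR19} R. J\'ez\'equel, P. Gaillard and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. \emph{NeurIPS}, 2019.
\bibitem{Li26} Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
\bibitem{LGW25} P. Liautaud, P. Gaillard and O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. \emph{ALT}, 2025.
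\bibitem{MO14} H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. \emph{COLT}, 2014.
\bibitem{MVC15} E. Moroshko, N. Vaits and K. Crammer. Second-order non-stationary online learning for regression. \emph{JMLR}, 2015.
\bibitem{Pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
\bibitem{RS14} A. Rakhlin and K. Sridharan. Online non-parametric regression. \emph{COLT}, 2014.
\bibitem{SMW26} A. Sarkar, N. Mandal and M. T. Wells. Minimax optimality of Shampoo for nonstationary stochastic optimization. arXiv:2610.16923, 2026.
\bibitem{Vovk01} V. Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 2001.
\bibitem{Wang26} Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
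\bibitem{WZZ26} Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
\bibitem{WJ76} A. Willsky and H. Jones. A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems. \emph{IEEE Transactions on Automatic Control}, 1976.
\bibitem{ZLZ18} L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. \emph{NeurIPS}, 2018.
\bibitem{ZZS25} Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. \emph{ICML}, 2025.
\bibitem{ZCP23} Z. Zhang, A. Cutkosky and I. Paschalidis. Unconstrained dynamic regret via sparse coding. \emph{NeurIPS}, 2023.
\bibitem{ZK13} F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. \emph{Theoretical Computer Science}, 2013.
\bibitem{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
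\end{thebibliography}

\appendix
\section{Appendix}

All four proofs use the following facts about the critical dimension. Note that $\df(r^2M,m)=\df(M,m/r^2)$ for $r>0$.

\begin{lemma}[Critical dimension]\label{lem:rho}
Let $M$ be positive semidefinite and trace class, and let $m>0$.
\begin{enumerate}[label=(\roman*)]
\item $\df(M,m)$ is nondecreasing and concave in $M$.
\item $\rho(M)$ lies between $m$ and $\df(M,m)$. In particular, $\rho(M)\le m$ if and only if $\df(M,m)\le m$.
\item $\rho$ is nondecreasing in $M$, and $\rho(\vartheta^2M)\ge\vartheta\rho(M)$ for $\vartheta\in[0,1]$.
\item $\rho(M)\le\min\{\rank M,\ (\tr M)^{1/2},\ (\tr M^{1/2})^{2/3}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $M(M+m)^{-1}=\mathrm{Id}-m(M+m)^{-1}$ and inversion is operator decreasing and operator convex. The other parts are trivial for $M=0$, so let $\rho=\rho(M)>0$.

If $m\le\rho$ then $\df(M,m)\ge\df(M,\rho)=\rho$, and both inequalities reverse if $m\ge\rho$. This is (ii). Monotonicity in (iii) follows from (i) and (ii). For $\vartheta\in(0,1]$,
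\[
\df(\vartheta^2M,\vartheta\rho)=\df(M,\rho/\vartheta)\ge\vartheta\df(M,\rho)=\vartheta\rho,
\]
so (ii) gives the scaling bound. For (iv), apply $\lambda/(\lambda+\rho)\le\min\{1,\lambda/\rho,\sqrt{\lambda/\rho}\}$ to each nonzero eigenvalue $\lambda$ in \eqref{eq:rho}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Learning one center]\label{lem:cosh}
Let $g_1,\dots,g_T\in\cH$ satisfy $\sum_t\norm{g_t}^2\le1/4$. Put $\theta_t=-\sum_{s<t}g_s$ and $\omega_t=\prod_{s<t}(1+2\norm{g_s}^2)^{-1}$. Then, for every $c\in\cH$,
\[
\sum_{t=1}^T\ip{g_t}{\omega_t\nabla F(\theta_t)-c}\le1+\norm c\log_+(4\norm c).
\]
\end{lemma}

\begin{proof}
The function $F$ is smooth, and $\norm{\nabla F(\theta)}=\sinh\norm\theta\le F(\theta)$. Its Hessian has eigenvalues $\cosh\norm\theta$ and $\sinh\norm\theta/\norm\theta$, both at most $F(\theta)$. Since $\norm{g_t}\le1/2$, we have $F\le\sqrt e\,F(\theta_t)$ on the segment from $\theta_t$ to $\theta_{t+1}$. Taylor's formula gives
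\[
F(\theta_{t+1})\le F(\theta_t)-\ip{g_t}{\nabla F(\theta_t)}+\norm{g_t}^2F(\theta_t).
\]
Using $\omega_t=(1+2\norm{g_t}^2)\omega_{t+1}$, we obtain
\[
\omega_{t+1}F(\theta_{t+1})+\omega_t\ip{g_t}{\nabla F(\theta_t)}
\le\omega_{t+1}\bigl(1+\norm{g_t}^2+2\norm{g_t}^3\bigr)F(\theta_t)\le\omega_tF(\theta_t).
\]
Sum over $t$, and note that $\omega_{T+1}\ge e^{-1/2}\ge1/2$. With $s=\norm{\theta_{T+1}}$, the left side of the claim is at most $1-e^s/4+s\norm c$. Maximizing over $s\ge0$ finishes the proof.
\end{proof}

\begin{lemma}[Ridge with learned centers]\label{lem:ridge}
Assign a vector $c_R\in\cH$ to each run, and let $u_t=\sum_{R\ni t}c_R$. Then Algorithm~\ref{alg:base} satisfies
\[
\Reg_T(u)\le\sum_Rm_R\Bigl\{12+4\log\Bigl(1+\frac{r_R^2T}{m_R}\Bigr)
+8\,\frac{\norm{c_R}}{r_R}\log_+\frac{4\norm{c_R}}{r_R}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $a_R=m_R/r_R^2$. By the definition of runs, $\rho(r_R^2G_R)\le m_R$. Lemma~\ref{lem:rho}(ii) gives
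\begin{equation}\label{eq:run}
\df(K_R,a_R)\le m_R.
\end{equation}
The final matrix is $\Gamma=\mathrm{Id}+\sum_RK_R/a_R$. Row $t$ of its factor $U$ depends only on the leading $t\times t$ part of $\Gamma$, so it is the row computed in round $t$. Since $\Gamma\succeq\mathrm{Id}$ and $U_{tt}=1$,
\begin{equation}\label{eq:ldl}
\sigma_t\ge1,\qquad\prod_t\sigma_t=\det\Gamma,\qquad
U^{\mathsf T}\operatorname{diag}(\sigma_t^{-1})\,U=\Gamma^{-1}\preceq\mathrm{Id}.
\end{equation}

\emph{Step 1: the comparator's loss.}
Let $e_t=\ip{x_t}{u_t}-y_t$. Let $z_t^c$ be $z_t$ with every $w_t^R$ replaced by $c_R$. Since $h_t^R=0$ before $R$ starts, we have $(Ue)_t=z_t^c-y_t$. From \eqref{eq:ldl} and $\psi(e)\le e^2$,
\begin{equation}\label{eq:comp}
\sum_te_t^2\ge e^{\mathsf T}\Gamma^{-1}e\ge\sum_t\frac{\psi(z_t^c-y_t)}{\sigma_t}.
\end{equation}

\emph{Step 2: the forecaster's loss.}
The loss $(\clip(z_t)-y_t)^2$ is at most $4$ and at most $\psi(z_t-y_t)$. Combine these bounds with weights $1-1/\sigma_t\le\log\sigma_t$ and $1/\sigma_t$ to get
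\begin{equation}\label{eq:alg}
\sum_t(\clip(z_t)-y_t)^2\le\sum_t\frac{\psi(z_t-y_t)}{\sigma_t}+4\log\det\Gamma.
\end{equation}
The map $A\mapsto\log\det(\mathrm{Id}+A)$ is subadditive on positive semidefinite matrices. Also $\log(1+s)\le\frac s{1+s}(1+\log(1+s))$ for $s\ge0$, and the eigenvalues of $K_R$ are at most $T$. With \eqref{eq:run}, this yields
\begin{equation}\label{eq:logdet}
\log\det\Gamma\le\sum_Rm_R\bigl(1+\log(1+T/a_R)\bigr).
\end{equation}

\emph{Step 3: the total feedback to one center.}
Because $\Gamma\succeq\mathrm{Id}+K_R/a_R$,
\[
\sum_t\frac{\norm{h_t^R}^2}{\sigma_t}=\sum_t\frac{(UK_RU^{\mathsf T})_{tt}}{\sigma_t}
=\tr(\Gamma^{-1}K_R)\le a_R\df(K_R,a_R)\le\frac{m_R^2}{r_R^2}.
\]
As $|\psi'|\le4$ and $\sigma_t\ge1$, it follows that $\sum_t\norm{g_t^R}^2\le1/4$.

\emph{Step 4: linearization.}
Convexity of $\psi$ and Lemma~\ref{lem:cosh}, applied with $c=c_R/r_R$, give
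\[
\sum_t\frac{\psi(z_t-y_t)-\psi(z_t^c-y_t)}{\sigma_t}
\le\sum_R\frac{8m_R}{r_R}\sum_t\ip{g_t^R}{w_t^R-c_R}
\le\sum_R8m_R\Bigl(1+\frac{\norm{c_R}}{r_R}\log_+\frac{4\norm{c_R}}{r_R}\Bigr).
\]
Combining this with \eqref{eq:comp}, \eqref{eq:alg} and \eqref{eq:logdet} proves the lemma.
\end{proof}

In the next three lemmas, $(p,B,P,V)$ is a grid point. For a block or cell $I$ of level $j$, write $\rho_I:=\rho(r_j^2G_I)$. For a closed block $I$, the set $I^+$ is $I$ together with the first round of the next block. Rule (a) did not apply when the last round was appended to a block, so every block $I$ of level $j$ satisfies
\begin{equation}\label{eq:invariant}
|I|\ge2\quad\Longrightarrow\quad\rho_I\le\kappa_j(|I|)\le2V\chi_j(|I|).
\end{equation}
The function $\chi_j$ is convex and nonincreasing on $(0,\infty)$, and $\chi_j=2^p\chi_{j+1}$.

\begin{lemma}[Overlap of adjacent levels]\label{lem:overlap}
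Let $j<J$. A block of level $j$ meets at most five blocks of level $j+1$. A block of level $j+1$ meets at most two blocks of level $j$.
\end{lemma}

\begin{proof}
Suppose that a block of level $j$ meets six blocks of level $j+1$. When the sixth is opened, the second through fifth are closed and contained in it. Rule (b) would then have closed it before it met the sixth.

Suppose that a block $I'$ of level $j+1$ meets three blocks of level $j$. The second of them, $I$, is closed and satisfies $I^+\subseteq I'$. It contains no block of level $j+1$, so it was closed by rule (a). Since $\chi_j(|I^+|)\ge2\chi_{j+1}(|I'|)$, we also have $\kappa_j(|I^+|)\ge2\kappa_{j+1}(|I'|)$. By Lemma~\ref{lem:rho}(iii),
\[
\rho_{I'}\ge\tfrac12\rho(r_j^2G_{I^+})>\tfrac12\kappa_j(|I^+|)\ge\kappa_{j+1}(|I'|).
\]
This contradicts \eqref{eq:invariant}.
\end{proof}

\begin{lemma}[Total complexity of one level]\label{lem:level}
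If $V\ge1+\fC_p(B,P)$, then $\sum_I\rho_I\le7V$, where the sum is over the blocks of any one level.
\end{lemma}

\begin{proof}
On the grid, $r_J\le T^{-3}\le P/T$. Lemma~\ref{lem:rho}(iv) bounds the sum at level $J$ by $Tr_J\le1$. Let $S_j$ be the sum of $\chi_j(|I^+|)$ over the closed blocks of level $j$. Then $S_J\le T(r_J/P)^p\le1$. Now fix $j<J$.

\emph{Blocks closed by rule (a).}
Split them according to the parity of their position among all blocks of the level. In each class the intervals $I^+$ are disjoint. Fix a class, and let $S$ be the sum of $\chi_j(|I^+|)$ over it. If $S>1$, these intervals with radius $S^{-1/p}r_j$ form a feasible packing. Lemma~\ref{lem:rho}(iii) and rule (a) would then give
\[
\fD_p(B,P)\ge S^{-1/p}\sum_I\rho(r_j^2G_{I^+})\ge S^{1-1/p}V\ge V,
\]
which is false. So $S\le1$, and the packing with radius $r_j$ is itself feasible. Over both classes, $\sum\chi_j(|I^+|)\le2$ and $\sum\rho_I\le2V$.

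\emph{Other closed blocks.}
Such a block $I$ contains four closed blocks of level $j+1$. Their lengths $n_1,\dots,n_4$ satisfy $\sum_i(n_i+1)\le2|I|$. By convexity and monotonicity,
\[
\sum_{i=1}^4\chi_{j+1}(n_i+1)\ge4\chi_{j+1}(|I|/2)=2\chi_j(|I|).
\]
Over these blocks, therefore, $\sum\chi_j(|I^+|)\le\sum\chi_j(|I|)\le S_{j+1}/2$. It follows that $S_j\le2+S_{j+1}/2$, and so $S_j\le4$ for all $j$. By \eqref{eq:invariant}, these blocks have $\sum\rho_I\le VS_{j+1}\le4V$.

The one block still open at time $T$ has $\rho_I\le\rho(B^2G)\le V$. The three contributions add up to at most $7V$.
\end{proof}

\begin{lemma}[Decomposition of the comparator]\label{lem:decomp}
Let $V\ge1+\fC_p(B,P)$ and $u\in\cU_p(B,P)$. There are vectors $c_R$ with $\norm{c_R}\le2B$ and $u_t=\sum_{R\ni t}c_R$ for all $t$, such that
\[
\sum_Rm_R\Bigl(1+\frac{\norm{c_R}}{r_R}\Bigr)\le780\,(J+1)V.
\]
\end{lemma}

\begin{proof}
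For a block $I$ of level $j$, put
\[
\len(I):=\sum_{t:\ t-1,t\in I}\norm{u_t-u_{t-1}},\qquad
\varphi(I):=\rho_I\Bigl(1+\frac{\len(I)}{r_j}\Bigr).
\]
By \eqref{eq:invariant} and H\"older's inequality,
\[
\rho_I\Bigl(\frac{\len(I)}{r_j}\Bigr)^p\le\frac{2V\len(I)^p}{P^p|I|^{p-1}}
\le\frac{2V}{P^p}\sum_{t:\ t-1,t\in I}\norm{u_t-u_{t-1}}^p .
\]
This also holds when $|I|=1$, since then $\len(I)=0$. Using $s\le1+s^p$ and Lemma~\ref{lem:level}, the sum of $\varphi(I)$ over one level is at most $2\cdot7V+2V=16V$.

For a cell $Q$ of level $0$, put $c_Q=u_{\min Q}$. Then $\rho_Q(1+\norm{c_Q}/r_0)\le2\varphi(Q)$. For a cell $Q=I\cap I'$, with $I$ of level $j-1$ and $I'$ of level $j$, put $c_Q=u_{\min I'}-u_{\min I}$. Both starting points lie in whichever block starts first, so $\norm{c_Q}\le\len(I)+\len(I')$. Since $\rho_Q\le\min\{\rho_I,\rho_{I'}\}$,
\[
\rho_Q\Bigl(1+\frac{\norm{c_Q}}{r_j}\Bigr)\le2\varphi(I)+\varphi(I').
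\]
By Lemma~\ref{lem:overlap}, each block receives total weight at most $2\cdot5+2=12$ in these bounds. Writing $r_Q$ for the radius of the level of $Q$, we get
\[
\sum_Q\rho_Q\Bigl(1+\frac{\norm{c_Q}}{r_Q}\Bigr)\le192\,(J+1)V.
\]

Give each run the vector $c_Q$ of its cell. The sum $\sum_{R\ni t}c_R$ telescopes to $u_t$, because the blocks of level $J$ are singletons. The values $m_R$ within a cell are distinct powers of two, each at most $2\max\{\rho_Q,\tau\}$. Their sum is thus at most $4(\rho_Q+\tau)$. Finally, each level has at most $T$ cells, and $\tau(1+\norm{c_Q}/r_Q)\le\tau(1+2^{J+1})\le3/T$. The total is at most $4(192V+3)(J+1)\le780(J+1)V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: a well-tuned copy.}
Consider a grid point with $V\ge1+\fC_p(B,P)$, and let $u\in\cU_p(B,P)$. Use the vectors of Lemma~\ref{lem:decomp} in Lemma~\ref{lem:ridge}. Since $r_R\le2T$, $m_R\ge\tau$ and $\norm{c_R}/r_R\le2^{J+1}$, both logarithms there are $O(\log T)$. So this copy has $\Reg_T(u)\lesssim V\log^2T$.

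\emph{Step 2: rounding to the grid.}
Now let $(p,B,P)$ be as in the theorem. We may assume $P\le2BT$, since a larger $P$ leaves the class unchanged and can only increase $\fC_p$. Choose a grid exponent $p'$ with $0\le1/p'-1/p\le1/k$. Then $\norm s_p\le\norm s_{p'}\le2\norm s_p$ on $\R^T$. Let $B'$ and $P'$ be the least grid values with $B'\ge B$ and $P'\ge2P$. We have
\[
\cU_p(B,P)\subseteq\cU_{p'}(B',P'),\qquad
\fC_{p'}(B',P')\le\fC_p(B',P')\le4\fC_p(B,P)+4.
\]
To check the last inequality, use $\rho(r^2G_I)\le r\sqrt{|I|}$ and Lemma~\ref{lem:rho}(iii).
\begin{itemize}[nosep]
\item If $B<1/T$, then $B'\le2/T$ and $\fC_p(B',P')\le2B'T\le4$.
\item Otherwise $B'\le2B$, so the static term at most doubles. If $2P<T^{-2}$, then $P'\le2T^{-2}$ and $\fD_p(B',P')\le T^{3/2}P'\le2$. If not, then $P'\le4P$, and dividing all radii by $4$ shows that $\fD_p(B',P')\le4\fD_p(B,P)$.
\end{itemize}
The rank bound gives $\fC_{p'}(B',P')\le2T$. So the grid contains a $V$ with
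\[
1+\fC_{p'}(B',P')\le V\le10\bigl(1+\fC_p(B,P)\bigr).
\]

\emph{Step 3: aggregation.}
The squared loss is $1/8$-exp-concave for predictions and labels in $[-1,1]$. The exponentially weighted average of $n$ forecasters therefore loses at most $8\log n$ more than the best of them \cite[Section~3.3]{CBL06}. Here $n=O(\log^4T)$, and \eqref{eq:upper} follows.

\emph{Step 4: running time.}
In one copy, extending $U$ costs $O(t^2)$ in round $t$. The vectors $h_t^R$ and $\theta^R$ are stored as combinations of $(x_s)_{s\in R}$, so a run costs $O(|R|^2)$ per round. Runs of one level are disjoint, which gives $O(t^2)$ per level.

By Lemma~\ref{lem:rho}(ii), each test $\rho(r^2G_I)\le m$ needs only the trace of the inverse of a regularized Gram matrix of $I$. That inverse is extended in time $O(|I|^2)$ per round, and recomputed in time $O(|I|^3)$ when $m$ changes. Since $p\le k$, the threshold $\kappa_j$ takes $O(\log^2T)$ values in a block. In a cell, $O(\log T)$ values of $m$ are tried. Summing over rounds, levels and copies gives $T^3\operatorname{polylog}T$.
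\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $m>0$ and $\vartheta\in(0,1]$. If $Z\ge0$, $\E Z\ge\vartheta m$ and $\E Z^2\le3m^2$, then $\E\min\{Z,m\}\ge\vartheta^2m/3$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$ we have $\min\{Z,m\}\ge sZ-s^2Z^2/(4m)$. Take expectations with $s=2\vartheta/3$.
\end{proof}

\begin{lemma}[Fitting random signs]\label{lem:signs}
Let $\xi_1,\dots,\xi_T\in\cH$ and $M=\sum_t\xi_t\otimes\xi_t$. Let $y_1,\dots,y_T$ be independent uniform signs. For every $r\ge0$,
\[
\E\max_{\norm v\le r}\sum_t\bigl(2y_t\ip{\xi_t}v-\ip{\xi_t}v^2\bigr)\ge\frac{\rho(r^2M)}3.
\]
\end{lemma}

\begin{proof}
Assume $m:=\rho(r^2M)>0$. Put $a=m/r^2$, $S=\sum_ty_t\xi_t$, $v_0=(M+a)^{-1}S$, and
\[
Z:=\ip S{v_0}=\ip{v_0}{Mv_0}+a\norm{v_0}^2 .
\]
Then $Z=y^{\mathsf T}Ay$, where $A_{st}=\ip{\xi_s}{(M+a)^{-1}\xi_t}$ is positive semidefinite with trace $\df(M,a)=m$. Hence $\E Z=m$ and $\E Z^2\le m^2+2\tr A^2\le3m^2$.

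Let $\eta=\min\{1,\sqrt{m/Z}\}$, with $\eta=1$ if $Z=0$, and let $v=\eta v_0$. Then $\norm v^2\le\eta^2Z/a\le r^2$. The objective at $v$ is at least $2\eta Z-\eta^2Z\ge\eta Z\ge\min\{Z,m\}$. Apply Lemma~\ref{lem:trunc} with $\vartheta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: random labels.}
Draw the labels as independent uniform signs. Every forecaster then has expected loss at least $1$ in each round. Therefore
\begin{equation}\label{eq:Omega}
\fR_p(B,P)\ge\Omega:=\E\sup_{u\in\cU_p(B,P)}\sum_t\bigl(2y_t\ip{x_t}{u_t}-\ip{x_t}{u_t}^2\bigr).
\end{equation}
Constant comparators and Lemma~\ref{lem:signs} give $\rho(B^2G)\le3\Omega$.

\emph{Step 2: test paths.}
Let $(I_i,r_i)$ be a feasible packing. Suppose that functions $\phi_i:[T]\to[0,1]$ have disjoint supports and that $\phi_i=1$ on $I_i$. Suppose also that the path $u_t=\sum_i\phi_i(t)v_i$ lies in $\cU_p(B,P)$ whenever $\norm{v_i}\le r_i/2$ for all $i$. For such paths the objective in \eqref{eq:Omega} separates over $i$. Apply Lemma~\ref{lem:signs} to $\xi_t=\phi_i(t)x_t$, whose Gram operator dominates $G_{I_i}$. With Lemma~\ref{lem:rho}(iii), this gives
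\begin{equation}\label{eq:test}
\Omega\ge\frac13\sum_i\rho\bigl(r_i^2G_{I_i}/4\bigr)\ge\frac16\sum_i\rho(r_i^2G_{I_i}).
\end{equation}

\emph{Step 3: the case $p=1$.}
Take $\phi_i$ to be the indicator of $I_i$. The path length is at most $2\sum_i\norm{v_i}\le P$. So \eqref{eq:test} applies to every feasible packing, and $\fC_1\le3\Omega+6\Omega=9\Omega$.

\emph{Step 4: general $p$.}
Group the intervals of a feasible packing by length, into classes $n\le|I_i|<2n$ with $n=1,2,4,\dots$. There are at most $\log_2(2T)$ classes. Order each class in time, and split it into three subfamilies by position modulo $3$. Within a subfamily, consecutive intervals are separated by at least $2n$ rounds.

For one subfamily, let $\phi_i(t)=\max\{0,1-\operatorname{dist}(t,I_i)/n\}$. These functions have disjoint supports and change at disjoint sets of steps. Each changes at most $2n$ times, by $1/n$ each time. So the $\ell_p$ variation of $u$ is at most
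\[
\frac{(2n)^{1/p}}n\,\bigl\|(r_i/2)_i\bigr\|_p
=\bigl\|\bigl((2n)^{1/p-1}r_i\bigr)_i\bigr\|_p
\le\bigl\|\bigl(|I_i|^{1/p-1}r_i\bigr)_i\bigr\|_p\le P .
\]
The last step holds because the third expression is the $\ell_p$ norm of the subfamily's speed vector. Thus \eqref{eq:test} applies to each subfamily. Summing over subfamilies gives $\fD_p\le18\log_2(2T)\,\Omega$, and hence $\fC_p\le21\log_2(2T)\,\Omega$.

The final assertion of the theorem now follows from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}

\begin{lemma}[Independent features]\label{lem:iid}
Under the conditions of Theorem~\ref{thm:spectral}(ii), $\E\rho(r^2G_{[n]})\ge\rho(r^2nH)/27$ for all $n\in[T]$ and $r\in(0,1]$.
\end{lemma}

\begin{proof}
Put $m=\rho(r^2nH)$ and $a=m/r^2$. Since $\tr H=1$,
\[
a\ge m=\df(nH,a)\ge\frac n{n+a}\ge\frac1{1+a},
\]
so $a\ge1/2$. Let $Z=\df(G_{[n]},a)$, and let $G^{(i)}=G_{[n]}-x_i\otimes x_i$. By the Sherman--Morrison formula,
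\[
Z=\sum_{i=1}^nl_i,\qquad
l_i:=\ip{x_i}{(G_{[n]}+a)^{-1}x_i}=\frac{\zeta_i}{1+\zeta_i},\qquad
\zeta_i:=\ip{x_i}{(G^{(i)}+a)^{-1}x_i}\le\frac1a .
\]
Thus $\zeta_i/3\le l_i\le1/(1+a)\le m$. Independence and operator convexity give $\E\zeta_i\ge\tr(H(nH+a)^{-1})=m/n$, so $\E Z\ge m/3$. Concavity gives $\E Z\le m$.

Let $Z^{(i)}=\df(G^{(i)},a)$, which does not depend on $x_i$. Removing $x_i$ can only increase the other terms $l_{i'}$, so $0\le Z-Z^{(i)}\le l_i$. The Efron--Stein inequality $\operatorname{Var}Z\le\sum_i\E(Z-Z^{(i)})^2$ \cite[Theorem~3.1]{BLM13} then gives $\operatorname{Var}Z\le m\,\E Z\le m^2$. Hence $\E Z^2\le2m^2$.

Finally, $\rho(r^2G_{[n]})\ge\min\{m,Z\}$ by Lemma~\ref{lem:rho}(ii). Apply Lemma~\ref{lem:trunc} with $\vartheta=1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Every feasible packing has $\sum_ir_i=\norm s_1\le\bar P$ and $\sum_iG_{I_i}\preceq G$.

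\emph{Step 1: part (i).}
Assume $G\ne0$, work on the range of $G$, and put $M=G^{1/2}$. The Cauchy--Schwarz inequality for the trace gives $(\tr G_{I_i}^{1/2})^2\le\tr(M)\tr(M^{-1}G_{I_i})$. Summing over $i$ yields $\sum_i(\tr G_{I_i}^{1/2})^2\le(\tr G^{1/2})^2$. By Lemma~\ref{lem:rho}(iv) and H\"older's inequality,
\[
\sum_i\rho(r_i^2G_{I_i})\le\Bigl(\sum_ir_i\Bigr)^{2/3}\Bigl(\sum_i(\tr G_{I_i}^{1/2})^2\Bigr)^{1/3}
\le\bigl(\bar P\tr G^{1/2}\bigr)^{2/3}.
\]
The same lemma bounds the sum by $\sum_ir_i(\tr G_{I_i})^{1/2}$. This is at most $(B\bar P\tr G)^{1/2}$, since $\sum_ir_i^2\le B\bar P$.

\emph{Step 2: the upper bound in (ii).}
With $m=\rho(B^2TH)$, Lemma~\ref{lem:rho}(i)--(ii) gives $\E\rho(B^2G)\le m+\df(B^2TH,m)=2m$. If $P=0$ the drift terms vanish, so assume $P>0$.

Order a feasible packing by decreasing radius, so that $r_i\le b_i$. Fix $N\in\{1,2,4,\dots\}\cap[T]$ and put $m_N=\rho(b_N^2TH/N)$. Pad the group $N\le i<2N$ with zero operators if it has fewer than $N$ members. By Lemma~\ref{lem:rho},
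\[
\sum_{N\le i<2N}\rho(r_i^2G_{I_i})\le\sum_{N\le i<2N}\bigl(m_N+\df(b_N^2G_{I_i},m_N)\bigr)
\le Nm_N+N\df(b_N^2G/N,m_N).
\]
The right side does not depend on the packing. By concavity, its expectation is at most $2Nm_N$. Sum over the at most $\log_2(2T)$ values of $N$.

\emph{Step 3: the lower bound in (ii).}
Lemma~\ref{lem:iid} handles the static term. For $N\in[T]$, take $N$ disjoint intervals of length $n=\lfloor T/N\rfloor\ge T/(2N)$, each with radius $b_N/2$. All speeds are at most $\bar P/T=PT^{-1/p}$, so this packing is feasible. Lemmas~\ref{lem:iid} and~\ref{lem:rho}(iii) give
\[
\E\,\fD_p(B,P)\ge\frac N{27}\,\rho\Bigl(\frac{b_N^2TH}{8N}\Bigr)\ge\frac N{27\sqrt8}\,\rho\bigl(b_N^2TH/N\bigr).
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curved}}

\begin{proof}
\emph{Step 1: reduction to the squared loss.}
Let $Y=1+L/\mu$. Give $x_t$ to Multiscale Ridge and receive its prediction $\widehat y_t$. Put $z_t=Y\widehat y_t$, predict $q_t=\clip(z_t)$, and let $\gamma_t=\ell_t'(q_t)$. Define
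\[
\widetilde y_t:=\begin{cases}q_t-\gamma_t/\mu,&(z_t-q_t)\gamma_t\ge0,\\q_t,&\text{otherwise,}\end{cases}
\]
and return the label $\widetilde y_t/Y\in[-1,1]$. We claim that, for every $v\in[-1,1]$,
\begin{equation}\label{eq:surrogate}
\ell_t(q_t)-\ell_t(v)\le\gamma_t(q_t-v)-\frac\mu2(q_t-v)^2
\le\frac\mu2\bigl[(z_t-\widetilde y_t)^2-(v-\widetilde y_t)^2\bigr].
\end{equation}
The first inequality is strong convexity. For the second, suppose first that $(z_t-q_t)\gamma_t\ge0$. The middle expression then equals $\frac\mu2[(q_t-\widetilde y_t)^2-(v-\widetilde y_t)^2]$, and $|q_t-\widetilde y_t|\le|z_t-\widetilde y_t|$. In the other case, the projection inequality $(z_t-q_t)(q_t-v)\ge0$ forces $\gamma_t(q_t-v)\le0$, and \eqref{eq:surrogate} follows from $\widetilde y_t=q_t$.

\emph{Step 2: the upper bound.}
Since $B\le1$, we may take $v=\ip{x_t}{u_t}$ in \eqref{eq:surrogate}. Summing over $t$ bounds the regret by $\mu Y^2/2$ times the squared-loss regret of Multiscale Ridge against $u/Y$. This path lies in $\cU_p(B,P)$, so Theorem~\ref{thm:upper} applies.

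\emph{Step 3: the logistic lower bound.}
With independent uniform signs as labels, every prediction has expected loss at least $\log2$. The second derivative of the loss is at most $1/4$, so
\[
\log2-\log(1+e^{-yv})\ge\frac{yv}2-\frac{v^2}8\ge\frac{2yv-v^2}4 .
\]
The minimax regret is therefore at least $\Omega/4$, with $\Omega$ as in \eqref{eq:Omega}. The proof of Theorem~\ref{thm:lower} bounds $\Omega$ from below by the stated quantities.
\end{proof}

\end{document}
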